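\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ADD}{\textnormal{ADD}}
\newcommand{\PFA}{\textnormal{PFA}}
\newcommand{\ECB}{\textnormal{ECB}}

\title{Covert Bayesian Quickest Change Detection:\\ A Short Proof of the Second-Order Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit covert Bayesian quickest change detection, for which Lo and Bloch determined the optimal average detection delay up to a bounded term, under constraints on the probability of false alarm and on the expected covertness budget. We give a short, self-contained proof of their theorem. Converse and achievability both follow from one identity, obtained by evaluating Bayes' rule at the true changepoint and averaging its logarithm. The identity has a single error term, a mutual information, which lies between zero and the entropy of the prior. The proof uses neither the Donsker--Varadhan formula nor Lorden's overshoot inequality. It also gives the converse with an explicit constant at every false-alarm level.
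\end{abstract}

\section{Introduction}
\label{sec:intro}

Hiding an activity from an observer typically leads to a square-root law, both in communication~\cite{Bash,Bloch,Wang} and in active sensing~\cite{Tahmasbi}. Lo and Bloch~\cite{LB} found such a law in Bayesian quickest change detection. In their model, Alice probes a channel to detect a change of its state, while Eve tests whether any probing takes place. For a false-alarm level $\alpha\to0^+$ and a fixed covertness budget $\delta>0$, they show that the optimal average detection delay is
\begin{equation}
\label{eq:main}
\ADD^\star(\alpha,\delta)=\frac{|\ln\alpha|}{d}-\frac{D\sqrt{\delta}}{d^{3/2}\sqrt{\chi_{2,1}}}\sqrt{|\ln\alpha|}+O(1),
\end{equation}
and that Shiryaev's stopping rule with a constant sensing probability achieves this expansion. Here $d$ is the tail exponent of the prior, while $D$ and $\chi_{2,1}$ measure what a post-change probe reveals to Alice and to Eve.

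Our purpose is to simplify the proof of this theorem. The proof in~\cite{LB}, the only one we know, treats the two directions by different methods. The converse introduces a no-change measure on infinite sequences, computes the relative entropy to it as a limit, applies the Donsker--Varadhan formula, and expands the root of a quadratic. The achievability part conditions on the changepoint, compares the posterior odds with an auxiliary random walk, and invokes Wald's equation and Lorden's inequality~\cite{Wald,Lorden}. We keep the model, the policy, and one Cauchy--Schwarz step from~\cite{LB}, and replace both arguments with a common one.

Several of our ingredients are classical. The posterior formula and the stopping rule go back to Shiryaev~\cite{Shiryaev}, and it is standard to write the false-alarm probability as an expected posterior; see~\cite[Lemma~2.1]{Song} for controlled observations. Tartakovsky and Veeravalli~\cite{TV} split the log posterior odds into a random walk and a remainder handled by nonlinear renewal theory. Ford, James, and Molloy~\cite{Ford} study the one-step drift of the log posterior probability of no change, which is the statistic we use. Our identity can be viewed as a stopped form of the ``golden formula'' for mutual information~\cite[Ch.~4]{PW}, combined with the Wald-type divergence decomposition familiar from bandit problems (see, e.g.,~\cite[Theorem~3.1]{Bal}). Our overshoot bound combines a Foster--Lyapunov telescoping sum~\cite{MT} with the last-step decomposition used in renewal theory~\cite{Asmussen}. We prove what we need of each.

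The idea of the proof is to follow $\ln(1/q)$, where $q$ is Alice's posterior probability that the change is still to come. In expectation, this quantity gains $d$ per time slot and $D$ per post-change probe, and loses exactly the information Alice acquires about the changepoint. However long she observes, this loss is at most the entropy of the prior. The false-alarm constraint forces the expectation to reach $|\ln\alpha|$, up to a constant, and Shiryaev's rule exceeds that level by at most a constant.

The paper makes three contributions. First, we state this balance as an exact identity for every causal policy with finite average delay.

Second, we deduce the converse in~\eqref{eq:main} in a few lines, for every $\alpha$ and with $-1/\rho$ in place of $O(1)$, where $\rho$ is the parameter of the prior.

Third, we deduce achievability from the same identity, for a family of sensing rates that includes the one in~\cite{LB}. The only outside tools in either direction are the Jensen and Cauchy--Schwarz inequalities, Fubini's theorem, and the fact that mutual information lies between zero and entropy.

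Sections~\ref{sec:notation}--\ref{sec:opt} fix notation and recall the problem. The entire proof is in Sec.~\ref{sec:conv}, which contains the identity and the converse, and Sec.~\ref{sec:ach}, which treats achievability.

\section{Notation}
\label{sec:notation}

We write $\mathbb{N}\triangleq\{1,2,\ldots\}$, $x^+\triangleq\max\{x,0\}$, and $X^n\triangleq(X_1,\ldots,X_n)$. Empty sums are zero, $\mathbb{I}\{\cdot\}$ is an indicator, and logarithms are natural. For probability mass functions (PMFs) $P\ll Q$, the relative entropy is $\DD(P\|Q)$, and $\chi_2(P\|Q)\triangleq\sum_z(P(z)-Q(z))^2/Q(z)$. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$. The notation $O(\cdot)$ refers to $\alpha\to0^+$, with the channel, the prior, and $\delta$ fixed.

\section{System Model}
\label{sec:model}

The model is that of~\cite{LB}. A memoryless channel with discrete, possibly infinite, output alphabets has input $X_t\in\{0,1\}$, output $Y_t$ for Alice, and output $Z_t$ for Eve. Input $1$ is a probe and input $0$ is innocent. The state in slot $t\in\mathbb{N}$ is $\theta_t\triangleq\mathbb{I}\{t>\Gamma\}$, where the changepoint has the prior
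\[
\PP\{\Gamma=k\}=\pi_k\triangleq\rho(1-\rho)^{k-1},\qquad k\in\mathbb{N},
\]
for some $0<\rho<1$. With $d\triangleq-\ln(1-\rho)$, we have $\PP\{\Gamma>n\}=e^{-dn}$, $\EE[\Gamma]=1/\rho$, and $H(\Gamma)=-\ln\rho+d(1/\rho-1)<\infty$.

Under input $x$ and state $\theta$, Alice's output has PMF $P^x_\theta$ and Eve's has PMF $Q^x_\theta$. The assumptions are the following.
\begin{itemize}
\item The innocent input is uninformative: $P^0_1=P^0_0$.
\item With $\ell(y)\triangleq\ln\bigl(P^1_1(y)/P^1_0(y)\bigr)$, the quantities $D\triangleq\DD(P^1_1\|P^1_0)=\EE_{P^1_1}[\ell]$ and $V\triangleq\EE_{P^1_1}[\ell^2]$ are positive and finite.
\item For both states, $Q^1_\theta\ll Q^0_\theta$, and $\chi_{2,\theta}\triangleq\chi_2(Q^1_\theta\|Q^0_\theta)$ is positive and finite. (Finiteness is implicit in~\cite{LB}, whose sensing rate would otherwise be zero.)
\end{itemize}
Let $L_t\triangleq\ell(Y_t)$ if $X_t=1$, and $L_t\triangleq0$ otherwise. Almost surely $L_t<\infty$, and the value $-\infty$ can occur only before the change.

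At the start of slot $t$, Alice knows the history $U^{t-1}\triangleq(X^{t-1},Y^{t-1})$. A \emph{causal policy} $\Pi=(\tau,\boldsymbol{\beta})$ decides from this history whether to stop, in which case $\tau=t$, and draws $X_t\sim\textnormal{Ber}(\beta_t)$, where $\beta_t=\beta_t(U^{t-1})$ and $\beta_t=0$ for $t\ge\tau$. Thus
\begin{equation}
\label{eq:joint}
\PP\{\Gamma=k,\,U^n=(x^n,y^n)\}=\pi_k\prod_{t=1}^n\beta_t^{x_t}(1-\beta_t)^{1-x_t}P^{x_t}_{\mathbb{I}\{t>k\}}(y_t).
\end{equation}
We write $N\triangleq\tau-1$ for the number of observations Alice has when she stops. The events $\{N=n\}$ and $\{N>n\}$ are determined by $U^n$.

\section{Covertness Constraint}
\label{sec:covert}

\begin{definition}
The \emph{expected covertness budget} of $\Pi$ is $\ECB(\Pi)\triangleq\EE\bigl[\sum_{t=1}^{\tau}\chi_{2,\theta_t}\beta_t^2\bigr]$.
\end{definition}

Only this definition is needed later, but we recall from~\cite[Sec.~IV]{LB} why it measures covertness. Given $(\Gamma,Z^{t-1})$, the output $Z_t$ has PMF $(1-\tilde\beta_t)Q^0_{\theta_t}+\tilde\beta_tQ^1_{\theta_t}$, where $\tilde\beta_t\triangleq\EE[\beta_t\mid\Gamma,Z^{t-1}]$. Let $\PP^{\boldsymbol{0}}$ be the law when Alice never probes. Data processing, the chain rule, the bound $\DD\le\chi_2$, and Jensen's inequality give, for every $n$,
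\[
\DD\bigl(\PP_{Z^n}\|\PP^{\boldsymbol{0}}_{Z^n}\bigr)\le\DD\bigl(\PP_{\Gamma,Z^n}\|\PP^{\boldsymbol{0}}_{\Gamma,Z^n}\bigr)\le\sum_{t=1}^n\EE\bigl[\chi_{2,\theta_t}\tilde\beta_t^2\bigr]\le\ECB(\Pi).
\]

\section{Alice's Optimization Problem}
\label{sec:opt}

\begin{definition}
The \emph{average detection delay}, the \emph{probability of false alarm}, and the \emph{expected post-change sensing effort} of $\Pi$ are
\[
\ADD(\Pi)\triangleq\EE[(\tau-\Gamma)^+],\qquad
\PFA(\Pi)\triangleq\PP\{\tau<\Gamma\},\qquad
B(\Pi)\triangleq\EE\Biggl[\sum_{t=\Gamma+1}^{N}\beta_t\Biggr].
\]
For $0<\alpha<1$ and $\delta>0$, let $\ADD^\star(\alpha,\delta)$ be the infimum of $\ADD(\Pi)$ over all causal policies with $\PFA(\Pi)\le\alpha$ and $\ECB(\Pi)\le\delta$.
\end{definition}

We omit the argument $\Pi$ from now on, and abbreviate
\[
\lambda\triangleq|\ln\alpha|,\qquad G\triangleq\frac{D\sqrt{\delta}}{d^{3/2}\sqrt{\chi_{2,1}}}>0 .
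\]
Since $\Gamma\ge1$, we have $(\tau-\Gamma)^+\le\tau-1\le(\tau-\Gamma)^++\Gamma-1$, and therefore
\begin{equation}
\label{eq:N}
\ADD\le\EE[N]\le\ADD+1/\rho-1 .
\end{equation}

\section{Information Identity and Second-Order Converse}
\label{sec:conv}

Fix a causal policy. For $n\ge0$, let $q_n\triangleq\PP\{\Gamma>n\mid U^n\}$, so that $q_0=1$. Let $r$ be the product over $t$ in~\eqref{eq:joint} with every state set to $0$. Then~\eqref{eq:joint} equals $r\pi_k\exp(\sum_{t=k+1}^nL_t)$, and its sum over $k>n$ equals $re^{-dn}$. On a history of positive probability we have $r>0$, hence $q_n>0$, and dividing the two expressions gives Bayes' rule in the form
\begin{equation}
\label{eq:bayes}
\PP\{\Gamma=k\mid U^n\}=q_n\,\pi_k\exp\Biggl(dn+\sum_{t=k+1}^nL_t\Biggr),\qquad k\in\mathbb{N}.
\end{equation}
Summing over $k>n+1$ gives $\PP\{\Gamma>n+1\mid U^n\}=(1-\rho)q_n$. Since a false alarm is the event $\{\Gamma>N+1\}$, it follows that
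\begin{equation}
\label{eq:decay}
\EE[q_{n+1}\mid U^n]=(1-\rho)q_n\qquad\text{and}\qquad\PFA=(1-\rho)\,\EE[q_N],
\end{equation}
the latter whenever $N<\infty$ almost surely.

\begin{lemma}[Information Identity]
\label{lem:id}
Every causal policy with $\EE[N]<\infty$ satisfies
\begin{equation}
\label{eq:id}
d\,\EE[N]+D\,B=\EE\Bigl[\ln\frac1{q_N}\Bigr]+I(\Gamma;U^N).
\end{equation}
\end{lemma}

\begin{proof}
The stopped history $U^N$ is a discrete random variable. If $u$ is one of its values and has length $n$, then $\{U^N=u\}=\{U^n=u\}$. Hence~\eqref{eq:bayes} holds with $n=N$. Setting $k=\Gamma$ and taking logarithms gives, almost surely,
\[
dN+\sum_{t=\Gamma+1}^NL_t=\ln\frac1{q_N}+\ln\frac{\PP_{\Gamma|U^N}(\Gamma\mid U^N)}{\pi_\Gamma}.
\]
The last term has mean $I(\Gamma;U^N)\le H(\Gamma)<\infty$. For the sum, note that the event $\{\Gamma<t\le N\}$ is determined by $(\Gamma,U^{t-1})$. On this event, given $(\Gamma,U^{t-1})$, the mean of $L_t$ is $\beta_tD$ and the mean of $|L_t|$ is at most $\sqrt V$. As $\sum_t\PP\{\Gamma<t\le N\}\le\EE[N]<\infty$, Fubini's theorem shows that the sum has mean $DB$.
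\end{proof}

The converse uses the bound $I(\Gamma;U^N)\ge0$.

\begin{theorem}[Second-Order Converse]
\label{thm:conv}
For all $0<\alpha<1$ and $\delta>0$, every causal policy with $\PFA\le\alpha$ and $\ECB\le\delta$ satisfies
\[
\ADD\ge\frac{\lambda}{d}-G\sqrt\lambda-\frac1\rho .
\]
\end{theorem}

\begin{proof}
We may assume $\ADD\le\lambda/d$, since otherwise the claim holds trivially. Then $\EE[N]<\infty$ by~\eqref{eq:N}. Jensen's inequality and~\eqref{eq:decay} give $\EE[\ln(1/q_N)]\ge-\ln\EE[q_N]\ge\lambda-d$. So~\eqref{eq:id} and~\eqref{eq:N} yield
\begin{equation}
\label{eq:lower}
d\cdot\ADD+D\,B\ge\lambda-d/\rho .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
B^2\le\EE\Biggl[\sum_{t=\Gamma+1}^N\beta_t^2\Biggr]\,\EE\bigl[(N-\Gamma)^+\bigr]\le\frac{\delta}{\chi_{2,1}}\cdot\frac{\lambda}{d}.
\]
Thus $DB\le dG\sqrt\lambda$. Substitute this into~\eqref{eq:lower} and divide by $d$.
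\end{proof}

\section{Achievability and Second-Order Asymptotics}
\label{sec:ach}

We now read~\eqref{eq:id} in the other direction, using $I(\Gamma;U^N)\le H(\Gamma)$. It remains to bound $\EE[\ln(1/q_N)]$ from above.

\subsection{The Policy}

\begin{definition}[Shiryaev-Type Policy]
A causal policy is of \emph{Shiryaev type} at level $0<\alpha<1$ if $\tau=\inf\{t\ge1:\PP\{\Gamma<t\mid U^{t-1}\}\ge1-\alpha\}$, that is, if
\[
N=\inf\{n\ge0:q_n\le\alpha\}.
\]
It has \emph{constant sensing probability} $\beta$ if $\beta_t=\beta$ for all $t<\tau$.
\end{definition}

Here $N\ge1$, because $q_0=1$. Summing~\eqref{eq:bayes} over all $k$ gives
\[
\frac1{q_n}=\sum_{k\in\mathbb{N}}\pi_k\exp\Biggl(dn+\sum_{t=k+1}^nL_t\Biggr).
\]
Thus $q_n$ is the same function of $U^n$ under every policy, and the definition is not circular. Passing from $n$ to $n+1$ multiplies each summand by $e^d$ or by $e^{d+L_{n+1}}$, so
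\begin{equation}
\label{eq:step}
q_n\le q_{n+1}\exp\bigl(d+L_{n+1}^+\bigr).
\end{equation}

\subsection{ADD Upper Bound via the Information Identity}

By~\eqref{eq:step}, $\ln(1/q_N)$ exceeds $\lambda$ by at most $d+L_N^+$, which is bounded if Alice's alphabet is finite. The next lemma shows that the posterior cannot linger above the threshold. It gives $\EE[N]<\infty$ and also takes care of infinite alphabets.

\begin{lemma}[Time Spent Near the Threshold]
\label{lem:occ}
For every causal policy and every $w\ge0$,
\[
\sum_{n\ge0}\PP\{\alpha<q_n\le\alpha e^w\}\le\frac{2(w+1)}{\rho}.
\]
\end{lemma}

\begin{proof}
The function $\phi(q)\triangleq\ln(\alpha+\min\{q,\alpha e^w\})$ is concave and nondecreasing on $[0,1]$. For $\alpha<q\le\alpha e^w$,
\[
\phi(q)-\phi((1-\rho)q)=-\ln\Bigl(1-\frac{\rho q}{\alpha+q}\Bigr)\ge\frac\rho2 .
\]
Hence, by Jensen's inequality and~\eqref{eq:decay},
\[
\EE[\phi(q_n)]-\EE[\phi(q_{n+1})]\ge\EE\bigl[\phi(q_n)-\phi((1-\rho)q_n)\bigr]\ge\frac\rho2\,\PP\{\alpha<q_n\le\alpha e^w\}.
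\]
Sum over $n$. The left side telescopes, and $\phi$ varies by at most $\ln(1+e^w)\le w+1$.
\end{proof}

\begin{theorem}[Non-Asymptotic Upper Bound]
\label{thm:upper}
Every Shiryaev-type policy at level $\alpha$ satisfies $\PFA\le\alpha$ and
\begin{equation}
\label{eq:upper}
d\cdot\ADD+D\,B\le\lambda+C,\qquad C\triangleq H(\Gamma)+d+\frac2\rho\bigl(V+(d+1)\sqrt V\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:occ} with $w=\lambda$ gives $\EE[N]\le\sum_{n\ge0}\PP\{q_n>\alpha\}<\infty$. Since $q_N\le\alpha$, \eqref{eq:decay} gives $\PFA\le\alpha$. Since $q_{N-1}>\alpha$, \eqref{eq:step} gives $\ln(1/q_N)\le\lambda+d+L_N^+$. By~\eqref{eq:N} and~\eqref{eq:id},
\begin{equation}
\label{eq:over}
d\cdot\ADD+D\,B\le\lambda+d+\EE[L_N^+]+H(\Gamma).
\end{equation}

Fix $y$ with $\ell(y)>0$. If $N=n+1$ and $(X_{n+1},Y_{n+1})=(1,y)$, then $\alpha<q_n\le\alpha e^{d+\ell(y)}$ by~\eqref{eq:step}. Given $U^n$, the probability that $(X_{n+1},Y_{n+1})=(1,y)$ is at most $\beta_{n+1}P^1_1(y)$, because $P^1_0(y)<P^1_1(y)$. Summing over $n$, and using $\beta_{n+1}\le1$ and Lemma~\ref{lem:occ}, we obtain
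\begin{equation}
\label{eq:last}
\PP\{X_N=1,\,Y_N=y\}\le\frac2\rho\,P^1_1(y)\bigl(\ell(y)+d+1\bigr).
\end{equation}
Multiplying by $\ell(y)$ and summing over all such $y$ gives $\EE[L_N^+]\le\frac2\rho(V+(d+1)\sqrt V)$. With~\eqref{eq:over}, this proves~\eqref{eq:upper}.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:lower} is the information bound of~\cite[Lemma~VI.1]{LB}. Theorem~\ref{thm:upper} shows that Shiryaev's rule meets it up to an additive constant under every sensing rule, including closed-loop ones.
\end{remark}

\subsection{Sensing Rate and Second-Order Asymptotics}

We allow any sensing rate $\beta=\beta(\alpha)>0$ such that
\begin{equation}
\label{eq:rate}
\frac{\delta}{\beta^2}=\frac{\chi_{2,1}\lambda}{d}+O(1).
\end{equation}
Such a rate is below $1$ for small $\alpha$. The simplest choice is $\beta=\sqrt{\delta d/(\chi_{2,1}\lambda)}$. The rate $\beta^*_\alpha$ of Lo and Bloch also qualifies, since for small $\alpha$ it is defined by
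\[
\frac{\delta}{(\beta_\alpha^*)^2}=\frac{\chi_{2,0}}{\rho}+\chi_{2,1}\Biggl(\frac{\lambda+\ln(1-\alpha)+\ln\frac{1-\rho}{\rho}}{d}+\frac{V+2dD+d^2}{d^2}\Biggr).
\]

\begin{theorem}[Second-Order Achievability]
\label{thm:ach}
Fix $\delta>0$ and let $\beta$ satisfy~\eqref{eq:rate}. For all sufficiently small $\alpha$, the Shiryaev-type policy at level $\alpha$ with constant sensing probability $\beta$ satisfies $\PFA\le\alpha$, $\ECB\le\delta$, and
\[
\ADD\le\frac\lambda d-G\sqrt\lambda+O(1).
\]
\end{theorem}

\begin{proof}
The false-alarm constraint holds by Theorem~\ref{thm:upper}. We have $B=\beta\,\EE[(N-\Gamma)^+]\ge\beta\cdot\ADD-1$. So~\eqref{eq:upper}, together with $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$, gives
\[
\ADD\le\frac{\lambda+C+D}{d+\beta D}\le\frac\lambda d-\frac{D\beta\lambda}{d^2}+\frac{D^2\beta^2\lambda}{d^3}+\frac{C+D}{d}.
\]
By~\eqref{eq:rate}, $\beta=\sqrt{\delta d/(\chi_{2,1}\lambda)}\,(1+O(1/\lambda))$. Hence $D\beta\lambda/d^2=G\sqrt\lambda+O(1)$ and $\beta^2\lambda=O(1)$, which proves the delay bound.

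Up to time $\tau$ there are at most $\Gamma$ pre-change slots and exactly $(\tau-\Gamma)^+$ post-change slots. The delay bound and~\eqref{eq:rate} therefore give
\[
\ECB\le\beta^2\Bigl(\frac{\chi_{2,0}}\rho+\chi_{2,1}\ADD\Bigr)\le\delta-\beta^2\bigl(\chi_{2,1}G\sqrt\lambda-O(1)\bigr),
\]
which is at most $\delta$ once $\alpha$ is small enough.
\end{proof}

Theorems~\ref{thm:conv} and~\ref{thm:ach} together prove~\eqref{eq:main} for every $\delta>0$, and show that the policy of~\cite{LB} achieves it.

\begin{remark}
The same proof gives~\eqref{eq:main} when $V<\infty$ is weakened to $\EE_{P^1_1}[(\ell^+)^{3/2}]<\infty$. Lemma~\ref{lem:id} needs only $\EE_{P^1_1}|\ell|<\infty$, which holds because $\EE_{P^1_1}[(-\ell)^+]\le\EE_{P^1_1}[e^{-\ell}]\le1$. Since $q_n\le1$, the bound in Lemma~\ref{lem:occ} holds with $\min\{w,\lambda\}\le\sqrt{w\lambda}$ in place of $w$ on the right side. Keeping the factor $\beta$ in~\eqref{eq:last} then gives
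\[
\EE[L_N^+]\le\frac{2\beta}{\rho}\,\EE_{P^1_1}\Bigl[\ell^+\Bigl(1+\sqrt{\lambda(d+\ell^+)}\Bigr)\Bigr]=O(1),
\]
because $\beta\sqrt\lambda=O(1)$ under~\eqref{eq:rate}. By~\eqref{eq:over}, inequality~\eqref{eq:upper} holds with $O(1)$ in place of $C$, and the proof of Theorem~\ref{thm:ach} is unchanged.
\end{remark}

\end{document}
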